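# The Exact Approximation Ratio of Convex-Submodular Minimax Optimization in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In convex-submodular minimax optimization one seeks a point $x$ of a convex body $\mathcal K\subset\mathbb R^d$ that minimizes $\max_{S\in\mathcal I}f(x,S)$. Existing methods, including the boosted gradient descent ascent of Zhang et al. (2024), inherit the ratio $\alpha$ of their inner maximization, and the resulting ratio $1-1/e$ is regarded as tight. We show that it is not tight in any fixed dimension, and that the exact limit is
$$\alpha_d=\frac{(d+1)\alpha}{d+\alpha}.$$
Any $\alpha$-approximation for the inner problem yields ratio $\alpha_d$, up to additive error $\epsilon$, in time polynomial in $d$ and $1/\epsilon$. When $\alpha$ is the optimal inner ratio, beating $\alpha_d$ takes exponentially many queries, on every convex body. This settles the monotone matroid case, the non-monotone matroid case and the unconstrained case. For $d=1$, the monotone ratio rises from $0.632$ to $0.774$. For explicit coverage functions, the threshold also holds in every fixed dimension under $\mathrm P\ne\mathrm{NP}$.

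## 1 Introduction

Robust learning and the design of adversarial attacks lead to games in which a continuous decision is evaluated against a worst-case subset. Adibi et al. (2022) formalized them as
$$\mathrm{OPT}=\min_{x\in\mathcal K}g(x),\qquad g(x)=\max_{S\in\mathcal I}f(x,S),\tag{1}$$
where $f$ is convex in $x\in\mathbb R^d$ and submodular in $S$, and $\mathcal I$ is a matroid. For monotone objectives they obtained ratio $1-1/e$ under a cardinality constraint and $1/2$ under a general matroid. Using non-oblivious functions, Zhang et al. (2024) reached $1-1/e$ for every matroid, and $1/4$ for non-monotone objectives.

These guarantees are inherited from the inner problem. This seems unavoidable, because even the value $\mathrm{OPT}$ cannot be estimated more accurately. However, problem (1) asks only for the point $x$. This leads to the question we study:

> *How far beyond the ratio of the inner maximization can the minimax problem be approximated?*

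An example shows where a gain can come from. Let $\mathcal K=[0,1]$, and suppose all we can learn is that $1\le g\le1/\alpha$. An endpoint may be worse than the optimum by the full factor $1/\alpha$. By convexity, the midpoint loses a factor of at most $(1+1/\alpha)/2$, wherever the minimizer lies.

In general the estimates of $g$ vary over $\mathcal K$, and $\mathrm{OPT}$ is unknown. Trying several guesses for $\mathrm{OPT}$ does not help directly, since the resulting points cannot be compared. One point must work for every possible minimizer and every possible optimal value. We show that such a point exists, that it can be found efficiently, and that its guarantee is optimal.

**Contributions.**

1. We prove that the ratio $\alpha_d$ cannot be exceeded with subexponentially many queries, whatever the shape of $\mathcal K$. For coverage functions we also prove hardness under $\mathrm P\neq\mathrm{NP}$, already for $d=1$.
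2. We give a deterministic reduction that turns any inner ratio $\alpha$ into the minimax ratio $\alpha_d$. It rests on Helly's theorem in low dimension and on a weighted determinant potential in high dimension.
3. We obtain the optimal ratios in Table 1. In each case, a solution can be found with a strictly better ratio than the optimal value can be estimated.

**Table 1.** Ratios for problem (1). The constant $\chi\in[2\sqrt3-3,\,0.47044]$ is the non-monotone threshold of Chen et al. (2026). Ratios involving $\chi$ are attained up to an arbitrarily small constant.

| Method | Mono. | $\mathcal I$ | Ratio | Value at $d=1$ |
|---|---|---|---|---|
| Adibi et al. (2022) | mono. | cardinality | $1-1/e$ | $0.632$ |
| Zhang et al. (2024) | mono. | matroid | $1-1/e$ | $0.632$ |
| Zhang et al. (2024) | general | matroid | $1/4$ | $0.25$ |
| Chen et al. (2026) with Lemma 1 | general | matroid | $\chi$ | $0.464$–$0.471$ |
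| **Theorem 4 (optimal)** | mono. | matroid | $\frac{(d+1)(e-1)}{(d+1)e-1}$ | $0.774$ |
| **Theorem 6 (optimal)** | general | matroid | $\frac{(d+1)\chi}{d+\chi}$ | $0.633$–$0.640$ |
| **Theorem 6 (optimal)** | general | all subsets | $\frac{d+1}{2d+1}$ | $2/3$ |

### 1.1 Related Works

**Convex-Submodular Minimax Problems.** The closest works are Adibi et al. (2022) and Zhang et al. (2024). Theorem 2 of the former states that no constant ratio above $1-1/e$ is achievable on all instances unless $\mathrm P=\mathrm{NP}$. It places no bound on $d$, so it is consistent with our threshold, which tends to $1-1/e$ as $d\to\infty$.

**Submodular Maximization.** The optimal ratio is $1-1/e$ for monotone functions under a matroid (Nemhauser and Wolsey, 1978; Calinescu et al., 2011), and $1/2$ for unconstrained non-monotone functions (Feige et al., 2011; Buchbinder and Feldman, 2018). For non-monotone functions under a matroid, Chen et al. (2026) characterized the threshold $\chi$. Its lower and upper estimates are due to Aggarwal and Du (2026) and Aggarwal and Lu (2026). We use these algorithms as subroutines. We use the indistinguishable functions behind the hardness results (see also Vondrák, 2013) as building blocks.

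**Approximate Oracles.** Reductions for online and robust optimization typically preserve the factor of an approximation oracle (Kakade et al., 2009; Chen et al., 2017). Risteski and Li (2016) study how much additive evaluation error convex minimization can tolerate. Our reduction strictly improves the factor of its oracle.

**Centers and Optimal Designs.** By the Minkowski–Radon theorem, every convex body has a point $c$ with $-(\mathcal K-c)\subseteq d(\mathcal K-c)$. It has a classical proof by Helly's theorem (see Danzer et al., 1963), and it handles the case of our problem in which all estimates of $g$ are equal. Our high-dimensional algorithm uses the standard update for D-optimal designs (Kiefer and Wolfowitz, 1960; Khachiyan, 1996). As in the barycentric spanner algorithm of Awerbuch and Kleinberg (2008), it tests only polynomially many linear functions. The weights, test directions and output rule are new.

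## 2 Preliminaries

### 2.1 Convex-Submodular Functions

A function $f:\mathcal K\times2^V\to\mathbb R_+$ is *convex-submodular* if each $f(\cdot,S)$ is convex and each $f(x,\cdot)$ is submodular. We write $n=|V|$. A *query* at $(x,S)$, for any $S\subseteq V$, returns $f(x,S)$ and a subgradient in $x$.

**Assumption 1.**

(i) The set $\mathcal K\subset\mathbb R^d$, $d\ge1$, is compact and convex. It has diameter at most $D$ and contains a given ball with center $c_0$ and radius $R$.

(ii) The functions $f(\cdot,S)$ are $G$-Lipschitz, and returned subgradients have norm at most $G$. A bound $M\ge\max\{GD,\max_{\mathcal K}g\}$ is known.

(iii) We can project onto the intersection of $\mathcal K$ with a halfspace, or detect that it is empty. Such projections, independence tests and real arithmetic have unit cost.

**Definition 1** (Adibi et al., 2022). A point $\hat x\in\mathcal K$ is an *$(\alpha,\epsilon)$-solution* if $\alpha g(\hat x)\le\mathrm{OPT}+\epsilon$. For a randomized algorithm we require this in expectation.

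### 2.2 Notations and Concepts

**Constants.** Throughout, $0<\epsilon\le M$ and $0<\alpha<1$. We put
$$N=d+1,\qquad \kappa=\frac1\alpha,\qquad \rho=\frac{1+d\kappa}{N}=\frac1{\alpha_d},\qquad\delta=\frac\epsilon8 .$$
We also write $\tilde x=(1,x)\in\mathbb R^N$ and $t_+=\max\{t,0\}$.

**$\alpha$-Oracle.** On input $x\in\mathcal K$, an *$\alpha$-oracle* returns $m\ge0$ and a vector $\xi$ with $\|\xi\|\le G$ such that
$$g(x)\le\kappa m\qquad\text{and}\qquad m+\langle\xi,x'-x\rangle\le g(x')\quad\text{for all }x'\in\mathcal K.$$
In particular $m\le g(x)$. Any $S\in\mathcal I$ with $f(x,S)\ge\alpha g(x)$ provides such an answer, through a query at $(x,S)$.

**Certified Pairs.** A pair $(v,m)$ with $v\in\mathcal K$ is *certified* if $g(v)\le\kappa m$.

**Lemma 1** (Proof in Appendix A). *Let $Q$ be $\mathcal K$ or a nonempty intersection of $\mathcal K$ with a closed halfspace. A procedure $\mathrm{Probe}(Q)$, making $\lceil(M/\delta)^2\rceil$ oracle calls, returns a certified pair $(v,m)$ with $v\in Q$ and $m\le\min_Qg+\delta$.*

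The procedure is subgradient descent, as in the Gradient Greedy method of Adibi et al. (2022). On its own it gives ratio $\alpha$.

## 3 Derivation of the Optimal Ratio

### 3.1 The Lower Bound

An *inner class* specifies a family of matroids and whether the nonnegative submodular objectives must be monotone.

**Definition 2.** An inner class has an *$\alpha$-gap* if for every $\theta>0$ there is $c>0$ with the following property. For infinitely many $n$, the class contains a matroid $\mathcal I$ on $n$ elements, a function $h_0$ and a random function $h$, both with values in $[0,1]$, such that for some number $\bar v\ge c$,
$$\max_{\mathcal I}h_0\le(\alpha+\theta)\bar v,\qquad\max_{\mathcal I}h\ge \bar v\ \text{ always},\qquad\Pr[h(S)\ne h_0(S)]\le e^{-cn}\ \text{ for every }S.$$

**Theorem 1** (Proof in Appendix B.1). *Suppose an inner class has an $\alpha$-gap. Suppose also that its matroids are closed under direct sums, or that $h_0$ and $h$ always have a common maximizer in $\mathcal I$. Fix any convex body $\mathcal K\subset\mathbb R^d$ and any $\alpha'\in(\alpha_d,1]$. Then for some $\epsilon>0$, every randomized algorithm that finds $(\alpha',\epsilon)$-solutions needs $2^{\Omega(n)}$ queries for infinitely many $n$. The parameters $G$ and $M$ of the hard instances depend only on $\mathcal K$.*

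**Remark 1.** The proof places $h_0$ at a random vertex of a simplex and $h$ at the other $d$ vertices. It also shows why descent methods miss the gain. Take $\mathcal K=[0,1]$ and $f=(1-x)h+xh_0$. With high probability every sampled derivative in $x$ is zero, so a descent method started at $0$ stays there. Its ratio is then at most $\alpha+\theta$.

**Remark 2.** The instances $f=h_0$ and $f=h$ are indistinguishable. Hence $\mathrm{OPT}$ cannot be *estimated* with a ratio above $\alpha$ in any dimension.

### 3.2 Attaining the Bound in Low Dimension

Let $P\subset\mathcal K$ be finite, with a number $m_v>0$ for each $v\in P$. Define the polytopes
$$Q_v=\Big\{\sum_{w\in P}\lambda_ww\;:\;\lambda\ge0,\ \sum_w\lambda_w=1,\ \ \lambda_vm_v+\kappa\sum_{w\ne v}\lambda_wm_w\le\rho m_v\Big\}.$$
For certified pairs, $Q_v$ consists of outputs that are good if $v$ turns out to be optimal.

**Lemma 2** (Proof in Appendix B.2). *The polytopes $Q_v$, $v\in P$, have a common point.*

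**Algorithm 1.**

1. Build a $(\delta D/M)$-net $P$ of $\mathcal K$ by projecting a cubic grid onto $\mathcal K$.
2. For each $v\in P$, let $m_v$ be the larger of $\delta$ and the oracle's value at $v$.
3. Output a point of $\bigcap_vQ_v$, found by linear programming.

**Theorem 2** (Proof in Appendix B.2). *Given an $\alpha$-oracle, Algorithm 1 returns an $(\alpha_d,\epsilon)$-solution after $(O(\sqrt d\,M/\epsilon))^d$ calls.*

### 3.3 Attaining the Bound in High Dimension

We now remove the exponential dependence on $d$ without losing anything in the ratio. Let $d\ge15$, $\eta=\delta/(\kappa M)$ and $\sigma=1+\eta$.

Fix a *reference value* $r>0$. The *height* and *weight* of a number $m$ are
$$s(m)=\frac{\kappa(m-r)}{(\kappa-1)r},\qquad W(m)=\Big(1-\frac{d\,s(m)}2\Big)^2 .$$
We call $m$ *admissible* if $|s(m)|\le1/d$. The weight is chosen to satisfy the following inequalities.

**Lemma 3** (Proof in Appendix A). *Let $d\ge15$ and $|s|\le1/d$. Put $W=(1-ds/2)^2$, $z=W(1-\alpha s)$ and $t=(d+\alpha)s$. Then:*

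*(i) $NW^2s^2\le9/25$ and $0<z\le12/5$;*

*(ii) $W(1+Ns)-W^2s\le1-2NW^2s^2$ and $W(1+Ns)\le16/15$;*

*(iii) $z\ge1-t+t^2/5$.*

The algorithm maintains a finitely supported distribution $\nu$ on certified pairs $(v,m)$ with admissible $m$. Its potential is $\det X$, where
$$X=N\,\mathbb E_\nu[W^2\tilde v\tilde v^{\top}].$$
Define $u(x,m)=W(m)X^{-1/2}\tilde x$. We index the pairs in the support by $v$ and write $s_v,W_v,u_v$. The index is dropped inside expectations. Put
$$a=N\,\mathbb E_\nu[Wsu],\qquad\omega=\|a\|^2,\qquad q_v=\langle a,u_v\rangle .$$

Checking whether $\nu$ maximizes the potential would require maximizing the convex function $\|u(x,m)\|$. We avoid this by searching only along the *test vectors*
$$a,\qquad-a,\qquad\zeta_v=(1-\omega)u_v-(\sigma-q_v)a\quad(v\text{ in the support}).\tag{2}$$

**Algorithm 2.**

1. Let $(x_0,m')=\mathrm{Probe}(\mathcal K)$ and $m_0=m'+\delta$. The *levels* are $m_0,m_0+\delta,m_0+2\delta,\dots$
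2. Choose $O(M/\delta)$ reference values $m_0=r_0<\dots<r_p=\kappa m_0/\rho$ with gaps at most $\delta$.
3. For each reference value $r$, do the following.
   - (a) Let $\nu$ be uniform on the pairs $\big(x_0+\frac\delta M(c_i-x_0),\,m_0\big)$ for $i=0,\dots,d$, where $c_i=c_0+Re_i$ for $i\ge1$.
   - (b) Search for a *violator*. A pair in the support with $\|u_v\|>\sigma$ is a violator. In addition, for each nonzero test vector $\zeta$ and each admissible level $m$, probe the set $\{x\in\mathcal K:\langle\zeta,u(x,m)\rangle\ge\sigma\|\zeta\|\}$ if it is nonempty. If the probe returns $(v,m'')$ with $m''\le m$, then $(v,m)$ is a violator.
   - (c) If a violator is found, multiply $\nu$ by $1-\eta/N$, add mass $\eta/N$ at the violator, and return to (b).
   - (d) Otherwise put $y_v=(\sigma-q_v)/(1-\omega)$, and define $\Lambda_r$ and $x_r$ by $\Lambda_r\tilde x_r=\mathbb E_\nu[Wy\tilde v]$.
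4. Let $j$ be the first index with $\Lambda_{r_j}\ge1$.
   - If $j=0$, output $x_{r_0}$.
   - If $j>0$, put $r=r_{j-1}$ and $r'=r_j$. Choose $\mu\in[0,1]$ with $\mu\Lambda_r+(1-\mu)\Lambda_{r'}=1$, and output $\mu\Lambda_rx_r+(1-\mu)\Lambda_{r'}x_{r'}$.
   - If there is no such $j$, output $\Lambda_{r_p}x_{r_p}+(1-\Lambda_{r_p})x_0$.

**Lemma 4** (Proof in Appendix B.3). *For each $r$, the matrix $X$ stays positive definite, and all pairs in the support are certified and admissible. Step 3 ends after $O\big(d\eta^{-2}\log\frac{MD}{\epsilon R}\big)$ updates.*

Let $m^*$ be the smallest level that is at least $\mathrm{OPT}+\delta$. The algorithm does not know $m^*$. The next lemma is the core of the analysis.

**Lemma 5** (Proof in Appendix B.4). *For every reference value $r$, we have $\Lambda_r>0$, $x_r\in\mathcal K$ and*
$$\Lambda_r\big(g(x_r)-\rho r\big)\le\rho(m^*-r)+\delta.\tag{3}$$

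**Remark 3.** When $\Lambda_r=1$, the reference value cancels from (3), leaving $g(x_r)\le\rho m^*+\delta$. The number $\Lambda_r$ is observable, so Step 4 can select $r$ without comparing values of $g$.

**Theorem 3** (Proof in Appendix B.5). *Let $d\ge15$. Given an $\alpha$-oracle, Algorithm 2 returns an $(\alpha_d,\epsilon)$-solution after $O\big(\kappa^4d^2(M/\epsilon)^8\log^2\frac{MD}{\epsilon R}\big)$ calls.*

Using Algorithm 1 for $d\le14$ and Algorithm 2 otherwise gives the following.

**Corollary 1.** *Given an $\alpha$-oracle, an $(\alpha_d,\epsilon)$-solution can be found deterministically in time polynomial in $d$, $\kappa$, $M/\epsilon$ and $\log(D/R)$.*

**Remark 4.** Corollary 1 does not use submodularity. It applies to any minimax problem that satisfies Assumption 1, is convex in $x$, and has an $\alpha$-approximable inner problem.

## 4 Applications

In this section, "polynomial time" means polynomial in $n$, $d$, $M/\epsilon$ and $\log(D/R)$.

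### 4.1 Monotone Objectives

**Theorem 4** (Proof in Appendix C.1). *Let $f$ be monotone in $S$, and let $\alpha=1-1/e$.*

*(i) For every matroid, a randomized polynomial-time algorithm finds an $(\alpha_d,\epsilon)$-solution. For a cardinality constraint the algorithm is deterministic.*

*(ii) On every convex body in $\mathbb R^d$, any ratio above $\alpha_d$ requires exponentially many queries in the sense of Theorem 1, even for a cardinality constraint.*

The threshold persists when the instance is given explicitly.

**Theorem 5** (Proof in Appendix C.2). *Let $\alpha=1-1/e$, and fix $d\ge1$ and $\alpha'\in(\alpha_d,1]$. Consider instances $f(x,S)=\sum_{i=0}^dx_if_i(S)$, where $x$ ranges over the $d$-dimensional probability simplex, the $f_i$ are explicit coverage functions with values in $[0,1]$, and $\mathcal I$ is a partition matroid. There is $\epsilon>0$ such that no deterministic polynomial-time algorithm finds $(\alpha',\epsilon)$-solutions, unless $\mathrm P=\mathrm{NP}$.*

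**Remark 5.** Sampled gradients of the multilinear extension can be simulated by queries, so Theorem 4(ii) covers methods that use them. The multilinear extension of a coverage function has a closed form, so Theorem 5 also covers deterministic methods that use exact gradients.

### 4.2 Non-monotone Objectives

**Theorem 6** (Proof in Appendix C.3). *Let $f$ be convex-submodular and not necessarily monotone.*

*(i) If $\mathcal I=2^V$, a $\big(\frac{d+1}{2d+1},\epsilon\big)$-solution can be found in polynomial time.*

*(ii) For every matroid and every fixed $\theta>0$, a $\big(\frac{(d+1)\chi}{d+\chi}-\theta,\epsilon\big)$-solution can be found in randomized polynomial time.*

*On every convex body, a ratio above $\frac{d+1}{2d+1}$ in case (i), or above $\frac{(d+1)\chi}{d+\chi}$ in case (ii), requires exponentially many queries.*

## 5 Conclusion

For the three classes above, the optimal minimax ratio is $(d+1)\alpha/(d+\alpha)$, where $\alpha$ is the optimal inner ratio. The gain over $\alpha$ equals $\alpha(1-\alpha)/(d+\alpha)$. Thus the monotone guarantee of Zhang et al. (2024) is the best constant that is independent of the dimension, but it can be improved in each dimension. Our algorithms use function values, and their running times are polynomials of high degree. Whether a single-loop gradient method can attain $\alpha_d$ remains open.

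## Appendix A: Technical Lemmas

**Proof of Lemma 1.** Let $T=\lceil(M/\delta)^2\rceil$ and $\lambda=D/(G\sqrt T)$. Start at any $x_1\in Q$. Let $(m_i,\xi_i)$ be the oracle's answer at $x_i$, and let $x_{i+1}$ be the projection of $x_i-\lambda\xi_i$ onto $Q$. For every $x\in Q$,
$$2\lambda\langle\xi_i,x_i-x\rangle\le\|x_i-x\|^2-\|x_{i+1}-x\|^2+\lambda^2G^2.$$
We also have $m_i-g(x)\le\langle\xi_i,x_i-x\rangle$. Summing over $i\le T$ gives $\min_im_i\le g(x)+GD/\sqrt T\le g(x)+\delta$. Return the pair $(x_i,m_i)$ with the smallest $m_i$. ∎

**Proof of Lemma 3.** Put $w=1-ds/2\in[1/2,3/2]$, so that $W=w^2$. Since $d\ge15$, we have $N/d\le16/15$ and $N/d^2\le16/225$.

(i) We have $NW^2s^2\le\frac{16}{225}\cdot\frac{81}{16}=\frac9{25}$ and $0<z\le\frac94\cdot\frac{16}{15}=\frac{12}5$.

(ii) Expanding gives
$$1-W(1+ds)=d^2s^2\,\frac{1+2w}4,\qquad Ws(1-W)=d^2s^2\,\frac{w^2(1+w)}{2d}.$$
Therefore
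$$1-W(1+Ns)+W^2s-2NW^2s^2=d^2s^2\Big[\frac{1+2w}4-\frac{w^2(1+w)}{2d}-\frac{2Nw^4}{d^2}\Big].$$
The bracket is concave in $w\ge0$. It equals $1/4$ at $w=0$, and it is at least $1-\frac3{16}-\frac{18}{25}>0$ at $w=3/2$. So it is positive on $[0,3/2]$, which proves the first inequality. That inequality gives $W(1+Ns)\le1+W^2s$. This is at most $16/15$, because $W\le1$ when $s\ge0$.

(iii) We have $z-1+t=d^2s^2/4+\alpha s(1-W)$, and $s(1-W)\ge0$. Finally $t^2\le(16/15)^2d^2s^2\le\frac54d^2s^2$. ∎

## Appendix B: Proofs in Section 3

### B.1 Proof of Theorem 1

Since $\alpha'>\alpha_d$, we can choose $\theta\in(0,1)$ such that
$$\Delta:=\alpha'(1-\theta)\frac{\alpha+\theta+d}N-(\alpha+\theta)>0 .$$
Take $c,\mathcal I,h_0,h,\bar v$ from Definition 2. Put $v_0=\max_{\mathcal I}h_0$ and $\epsilon=c\Delta/2$.

Fix a $d$-simplex inside $\mathcal K$. Let $b_0(x),\dots,b_d(x)$ be the positive parts of the barycentric coordinates of $x$. These functions are convex and Lipschitz, and $\sum_ib_i\ge1$.

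Draw $J$ uniformly from $\{0,\dots,d\}$, independently of $h$. Set $f_J=h_0$ and $f_i=h$ for $i\ne J$. On the direct sum of $N$ copies of $\mathcal I$, define
$$f(x,S)=\sum_{i=0}^db_i(x)f_i(S_i),$$
where $S_i$ is the part of $S$ in copy $i$. If $h_0$ and $h$ have a common maximizer, we may instead use a single copy and set $S_i=S$.

In both cases $f$ is convex-submodular and belongs to the class. Its ground set has at most $Nn$ elements, and $g(x)=\sum_ib_i(x)\max_{\mathcal I}f_i$. Evaluating at vertex $J$ gives $\mathrm{OPT}\le v_0$. Moreover,
$$g(x)\ge b_J(x)v_0+\bar v\sum_{i\ne J}b_i(x).\tag{4}$$

Choose subgradients of the $b_i$ by a fixed rule. The answer to a query $(x,S)$ is then determined by $x$ and the $N$ numbers $f_i(S_i)$.

Consider an algorithm that makes at most $e^{cn/2}$ queries. Fix its random bits, and let $x^\circ$ be its output on the reference instance in which every $f_i$ equals $h_0$. This run does not depend on $J$ or $h$. For each value of $J$, a union bound shows that the true instance answers all queries of this run identically with probability at least $1-Ne^{-cn/2}$. For large $n$ this is at least $1-\theta$. On this event the true output $\hat x$ equals $x^\circ$.

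Averaging (4) over $J$ and over the random bits gives
$$\mathbb E\,g(\hat x)\ge(1-\theta)\frac{v_0+d\bar v}N .$$
Hence
$$\mathbb E[\alpha'g(\hat x)-\mathrm{OPT}]\ge\alpha'(1-\theta)\frac{v_0+d\bar v}N-v_0\ge\bar v\Delta>\epsilon .$$
The second inequality holds because the middle expression decreases in $v_0$, and $v_0\le(\alpha+\theta)\bar v$. So the algorithm fails on some instance. ∎

### B.2 Proofs of Lemma 2 and Theorem 2

**Proof of Lemma 2.** By Helly's theorem in $\mathbb R^d$, it suffices to find a common point of the $Q_v$, $v\in P'$, for each nonempty $P'\subseteq P$ with $|P'|\le N$.

By continuity, there is $c>0$ for which the numbers
$$\lambda_v=\frac{(c/m_v-\rho)_+}{\kappa-1},\qquad v\in P',$$
sum to one. Let $A$ be their support and $k=|A|\le N$. Then $c\sum_A1/m_v=\kappa-1+k\rho$. By Cauchy–Schwarz, $\sum_Am_v\ge k^2c/(\kappa-1+k\rho)$. It follows that
$$\sum_A\lambda_vm_v=\frac{kc-\rho\sum_Am_v}{\kappa-1}\le\frac{kc}{\kappa-1+k\rho}\le\frac c\kappa .$$
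The last step uses $k(\kappa-\rho)=k(\kappa-1)/N\le\kappa-1$. For every $v\in P'$ we now have
$$\kappa\sum_w\lambda_wm_w-(\kappa-1)\lambda_vm_v\le c-(c-\rho m_v)_+\le\rho m_v .$$
Thus $\sum_w\lambda_ww\in Q_v$ for all $v\in P'$. ∎

**Proof of Theorem 2.** Projection onto $\mathcal K$ is nonexpansive, so a grid of mesh $\delta D/(M\sqrt d)$ gives a net of the stated size. The linear program has one vector $\lambda$ for each $v\in P$, and it is feasible by Lemma 2.

Let $v$ be the net point closest to a minimizer of $g$. Then $\max\{m_v,g(v)\}\le\mathrm{OPT}+\delta$. Let $\lambda$ witness $\hat x\in Q_v$. By convexity, and since $\lambda_v\le1\le\rho$,
$$g(\hat x)\le\lambda_vg(v)+\kappa\sum_{w\ne v}\lambda_wm_w\le\rho m_v+\lambda_v\big(g(v)-m_v\big)\le\rho\max\{m_v,g(v)\}.$$
So $\alpha_dg(\hat x)\le\mathrm{OPT}+\delta$. ∎

### B.3 Proof of Lemma 4

Every reference value satisfies $m_0\le r\le\kappa m_0/\rho$, so $-1/N\le s(m_0)\le0$. Hence $m_0$ is admissible, $W(m_0)\ge1$, and every level has height at least $-1/N$.

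Each initial point lies within distance $\delta D/M$ of $x_0$. Its value is therefore at most $\kappa m'+\delta\le\kappa m_0$, so the initial pairs are certified. By construction, every violator is certified and admissible, and it satisfies $\|u\|\ge\sigma$.

Translating and rescaling $\mathbb R^d$ multiplies $\det X$ by a factor that does not depend on $\nu$. To count updates, we may thus assume that $0\in\mathcal K$, that the diameter is at most one, and that the inner radius is $R/D$. Initially $\det X\ge(\delta R/(MD))^{2d}$. At all times $\operatorname{tr}X\le2(9/4)^2N<11N$, and so $\det X\le11^N$.

Let $\lambda=\eta/N$. By the matrix determinant lemma, an update multiplies $\det X$ by
$$(1-\lambda)^N\Big(1+\frac{\lambda N\|u\|^2}{1-\lambda}\Big)\ge(1-\eta)(1+\eta+2\eta^2)\ge1+\frac{\eta^2}2,$$
where we used $\eta\le1/8$. The bound on the number of updates follows. ∎

### B.4 Proof of Lemma 5

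Fix $r$ and the final distribution $\nu$, and write $\mathbb E$ for $\mathbb E_\nu$. Let $x^*$ minimize $g$, and put $s^*=s(m^*)\ge-1/N$.

**Step 1: identities.** By the definition of $X$, we have $N\,\mathbb E[uu^\top]=I$. Apply this identity to $u(x,m)$ and multiply by $X^{1/2}$. Reading off the first coordinate as well, we get
$$W(m)\tilde x=N\,\mathbb E\big[W\langle u,u(x,m)\rangle\tilde v\big],\qquad W(m)=N\,\mathbb E\big[W\langle u,u(x,m)\rangle\big].\tag{5}$$
Next,
$$\mathbb E[Wq]=\mathbb E[W^2s],\qquad N\,\mathbb E[Wsq]=\omega,\qquad N\,\mathbb E[q^2]=\omega .\tag{6}$$
The first identity follows by expanding $a$ in $q=\langle a,u\rangle$ and using the second part of (5). The second follows from the definition of $a$, and the third from $N\,\mathbb E[uu^\top]=I$.

Cauchy–Schwarz applied to the last two identities, together with Lemma 3(i), gives
$$\omega\le N\,\mathbb E[W^2s^2]\le\frac9{25}.\tag{7}$$
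No violator remains, so $\|u_v\|\le\sigma$ and $|q_v|\le3\sigma/5$ on the support. Hence $y_v>0$. It follows that $\Lambda_r>0$ and $x_r\in\mathcal K$.

**Step 2: the cost of the output.** Define the convex function
$$\Psi(x)=\frac{g(x)-\rho r}{(\kappa-1)r}.$$
Note that $\kappa-\rho=(\kappa-1)/N$ and $\rho-1=d(\kappa-1)/N$. Since the support is certified and $g(x^*)\le m^*$,
$$\Psi(v)\le s_v+\frac1N,\qquad\Psi(x^*)\le\alpha s^*-\frac dN.\tag{8}$$
Let $B=\mathbb E[Wy(1+Ns)]$. By (6), Lemma 3(ii) and (7),
$$B=\frac{\sigma\,\mathbb E[W(1+Ns)]-\mathbb E[W^2s]-\omega}{1-\omega}\le\frac{1-3\omega+\frac{16}{15}\eta}{1-\omega}\le1-\frac{2\omega}{1-\omega}+2\eta.\tag{9}$$

Put $t=(d+\alpha)s^*$. We will prove that
$$N\Lambda_r\Psi(x_r)\le t+8\eta.\tag{10}$$
Convexity and (8) give $N\Lambda_r\Psi(x_r)\le B\le1+2\eta$. This proves (10) when $s^*>1/d$. So assume from now on that $m^*$ is admissible. Put $W^*=W(m^*)$, $u^*=u(x^*,m^*)$ and $q^*=\langle a,u^*\rangle$.

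**Step 3: what the tests imply.** Every test vector $\zeta$ satisfies
$$\langle\zeta,u^*\rangle\le\sigma\|\zeta\|.\tag{11}$$
Otherwise $x^*$ would lie in the set probed for $\zeta$ and $m^*$. By Lemma 1, that probe would return a value of at most $\mathrm{OPT}+\delta\le m^*$, and so it would produce a violator.

Taking $\zeta=\pm a$ in (11) gives $|q^*|\le\sigma\sqrt\omega$. For the remaining test vectors, expanding (2) gives
$$(\sigma-q_v)^2-\|\zeta_v\|^2=(1-\omega)\big[(\sigma^2-\|u_v\|^2)+(\omega\|u_v\|^2-q_v^2)\big]\ge0 .$$
So (11) yields $\langle\zeta_v,u^*\rangle\le\sigma(\sigma-q_v)$. This rearranges to $(1-\omega)\langle u_v,u^*\rangle\le(\sigma-q_v)(\sigma+q^*)$. With $\tau=1/(\sigma+q^*)>0$, we conclude that
$$y_v\ge\tau\langle u_v,u^*\rangle\quad\text{for every }v\text{ in the support}.\tag{12}$$

**Step 4: inserting the minimizer.** By (5),
$$\Lambda_r\tilde x_r=\frac{\tau W^*}N\,\tilde x^*+\mathbb E\big[W(y-\tau\langle u,u^*\rangle)\,\tilde v\big].$$
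All coefficients are nonnegative by (12). The first coordinate shows that they sum to $\Lambda_r$. We apply convexity and (8), and then use $N\,\mathbb E[Ws\langle u,u^*\rangle]=q^*$ and (5):
$$\begin{aligned}N\Lambda_r\Psi(x_r)&\le\tau W^*\Big(\alpha s^*-\frac dN\Big)+B-\tau q^*-\frac{\tau W^*}N\\&=B-\tau(z+q^*),\qquad\text{where } z=W^*(1-\alpha s^*).\end{aligned}\tag{13}$$

Put $b=q^*/\sigma$, so that $b^2\le\omega$ and $|b|\le3/5$. Since $0<z\le12/5$,
$$\tau(z+q^*)=\frac{z/\sigma+b}{1+b}\ge\frac{z+b}{1+b}-6\eta.$$
Since $1-b\le8/5$,
$$\frac{2\omega}{1-\omega}\ge\frac{2b^2}{1-b^2}\ge\frac{\frac54b^2}{1+b}.$$
Substituting these bounds and (9) into (13), and then applying Lemma 3(iii), we obtain
$$N\Lambda_r\Psi(x_r)-t-8\eta\le-\frac{(z-1+t)+tb+\frac54b^2}{1+b}\le-\frac{(t+\frac52b)^2}{5(1+b)}\le0 .$$
This proves (10).

**Step 5: rescaling.** Multiply (10) by $(\kappa-1)r/N$. Since $(d+\alpha)\kappa=N\rho$, the result is
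$$\Lambda_r\big(g(x_r)-\rho r\big)\le\rho(m^*-r)+\frac{8\eta(\kappa-1)r}N .$$
We have $m_0\le M+\delta$, so $r\le\kappa m_0/\rho\le\frac{16}{15}m_0\le2M$. As $N\ge16$, the last term is at most $\eta\kappa M=\delta$. ∎

### B.5 Proof of Theorem 3

Lemma 1 gives $m_0\le\mathrm{OPT}+2\delta$, and hence $m_0\le m^*\le\mathrm{OPT}+2\delta$. We check the three cases of Step 4.

- Suppose $j=0$. The right side of (3) is nonnegative at $r_0=m_0$, and $\Lambda_{r_0}\ge1$. So $g(\hat x)\le\rho m^*+\delta$.
- Suppose $j>0$. Rewrite (3) as $\Lambda_rg(x_r)\le\rho m^*+\delta+\rho(\Lambda_r-1)r$. We have $(1-\mu)(\Lambda_{r'}-1)=\mu(1-\Lambda_r)\in[0,1]$. By convexity,
$$g(\hat x)\le\rho m^*+\delta+\rho\mu(1-\Lambda_r)(r'-r)\le\rho m^*+\delta+\rho\delta .$$
- Suppose there is no such $j$. Then $\Lambda_{r_p}<1$ and $g(x_0)\le\kappa m_0=\rho r_p$. By convexity and (3), $g(\hat x)-\rho r_p\le\rho(m^*-r_p)+\delta$.

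In all cases $g(\hat x)\le\rho(\mathrm{OPT}+4\delta)$, so $\hat x$ is an $(\alpha_d,\epsilon)$-solution.

Let $U$ be the bound in Lemma 4. There are $O(M/\epsilon)$ reference values, each with $O(U)$ rounds. A round has $O(U)$ test vectors and $O(M/\epsilon)$ admissible levels, and a probe costs $O((M/\epsilon)^2)$ calls. The total is $O(U^2(M/\epsilon)^4)$, which is the stated bound. ∎

## Appendix C: Proofs in Section 4

### C.1 Proof of Theorem 4

**(i)** Under a cardinality constraint, the greedy algorithm (Nemhauser et al., 1978) is a $(1-1/e)$-oracle, and Corollary 1 applies.

For a matroid, Calinescu et al. (2011) find in polynomial time a random $S\in\mathcal I$ with $\mathbb Ef(x,S)\ge\alpha g(x)$. Let $\theta=\epsilon/(8M)$. Since $f(x,S)\le g(x)$, we have $f(x,S)\ge(\alpha-\theta)g(x)$ with probability at least $\theta$. Keeping the best of $k$ runs gives an $(\alpha-\theta)$-oracle that fails with probability at most $e^{-\theta k}$ per call.

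Apply Corollary 1 with accuracy $\epsilon/2$. Its bound on the number of calls holds whether or not the oracle fails. Choose a polynomial $k$ that makes the total failure probability at most $\epsilon/(4M)$. Failures then add at most $\epsilon/4$ in expectation. The map $\alpha\mapsto\alpha_d$ is $2$-Lipschitz, so using $\alpha-\theta$ in place of $\alpha$ adds at most $2\theta M=\epsilon/4$.

**(ii)** We verify Definition 2 by a standard hidden-set construction, in the spirit of Nemhauser and Wolsey (1978). Fix a small $\theta>0$ and an integer $C\ge2e\ln(1/\theta)/\theta$. Let $n=Ck$, let $\mathcal I=\{S:|S|\le k\}$, and let $H$ be a uniformly random $k$-set. Put $p=1-1/k$ and $\ell=\lfloor\theta k\rfloor$. Define
$$\varphi(j)=p^j\ \ (0\le j\le\ell),\qquad\varphi(j)=p^\ell\Big(1-\frac{j-\ell}k\Big)\ \ (\ell\le j\le k),$$
and
$$h_0(S)=\min\{1-\theta,\ 1-p^{|S|}\},\qquad h(S)=\min\{1-\theta,\ 1-p^{|S\setminus H|}\varphi(|S\cap H|)\}.$$

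The sequence $\varphi$ is nonnegative, decreasing and convex, and $\varphi(j)\le p^j$. A product of nonnegative, nonincreasing supermodular functions is supermodular. Truncation at a constant preserves monotone submodularity. So $h_0$ and $h$ are monotone and submodular.

The set $H$ maximizes both functions over $\mathcal I$. We have $h(H)=1-\theta$ because $\varphi(k)\le\theta$, while $h_0(H)\to1-1/e$ as $k\to\infty$.

If $h(S)\neq h_0(S)$, then $|S|<k\ln(1/\theta)$ and $|S\cap H|\ge\ell+1$. For a fixed $S$ of that size, this has probability at most
$$\binom{|S|}{\ell+1}C^{-(\ell+1)}\le\Big(\frac{e\ln(1/\theta)}{\theta C}\Big)^{\ell+1}\le2^{-\theta k}.$$
Since $\theta$ is arbitrary, the class has a $(1-1/e)$-gap with a common maximizer. Theorem 1 applies. ∎

### C.2 Proof of Theorem 5

We use the following result of Feige (1998). For every $\beta\in(1-1/e,1)$, there is a polynomial-time map from Boolean formulas to maximum $k$-coverage instances. The optimal covered fraction is $1$ if the formula is satisfiable, and at most $\beta$ otherwise.

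Choose $\beta$ so close to $1-1/e$ that $\Delta=\alpha'(d+\beta)/N-\beta>0$, and put $\epsilon=\Delta/2$. Suppose that a deterministic polynomial-time algorithm finds $(\alpha',\epsilon)$-solutions.

Given formulas $\phi_0,\dots,\phi_d$, let $f_0,\dots,f_d$ be their normalized coverage functions, on disjoint ground sets. Their cardinality bounds together form a partition matroid. Run the algorithm on $\sum_ix_if_i$, and select an index $i$ with $\hat x_i\le1/N$.

We claim that $\phi_i$ cannot be the only unsatisfiable formula among $\phi_0,\dots,\phi_d$. If it were, then $\mathrm{OPT}=\max_{\mathcal I}f_i\le\beta$ and $g(\hat x)\ge(d+\mathrm{OPT})/N$. This would give $\alpha'g(\hat x)-\mathrm{OPT}\ge\Delta>\epsilon$, a contradiction.

We finish with the pruning argument for membership-comparable sets (Beigel et al., 1995; Ogihara, 1995; Agrawal and Arvind, 1996). Given formulas $\psi_0,\dots,\psi_d$, put $\phi_j=\bigvee_{l\ne j}\psi_l$ and select $i$ as above. If $\psi_i$ were the only satisfiable $\psi_l$, then $\phi_i$ would be the only unsatisfiable $\phi_j$. So deleting $\psi_i$ does not change whether some $\psi_l$ is satisfiable.

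To decide whether a formula is satisfiable, keep a list of its restrictions, starting with the formula itself. For each variable in turn, replace every member of the list by its two restrictions. Then delete members as above until at most $d$ remain. The list never has more than $2d$ members, and it contains a satisfiable formula exactly when the input is satisfiable. At the end its members are constants. Hence $\mathrm P=\mathrm{NP}$. ∎

### C.3 Proof of Theorem 6

**(i)** Buchbinder and Feldman (2018) give a deterministic polynomial-time $1/2$-approximation for unconstrained nonnegative submodular maximization. Corollary 1 then gives the algorithm.

For the lower bound we use the functions of Feige et al. (2011). Let $n$ be even, and let $(\pi_i)_{i\in V}$ be a uniformly random $\pm1$ vector with sum zero. For small $\theta>0$, put
$$h_0(S)=\frac{|S|(n-|S|)}{n^2},\qquad h(S)=h_0(S)+\Big(\frac1n\Big|\sum_{i\in S}\pi_i\Big|-\theta\Big)_+^2 .$$
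The mixed second differences of $h_0$ equal $-2/n^2$, and those of the added term are at most $2/n^2$. So both functions are submodular.

We have $\max h_0=1/4$ and $\max h\ge1/4+(1/2-\theta)^2$. By Hoeffding's inequality, $\Pr[h(S)\ne h_0(S)]\le2e^{-\theta^2n/2}$. The class therefore has a $1/2$-gap. It is closed under direct sums, so Theorem 1 applies.

**(ii)** We use two results of Chen et al. (2026).

First, by their Corollary 3(ii), for every fixed $\theta>0$ there is a randomized polynomial-time algorithm for nonnegative submodular maximization under a matroid with expected ratio $\chi-\theta/2$. The argument of Appendix C.1(i) turns it into the claimed algorithm.

Second, their Section 3 (see Definition 8, and Lemma 9 with its proof) gives the following for every $\theta>0$ and arbitrarily large $n$. There are a partition matroid, a reference function $F_0$ and a random function $F$. Both functions are nonnegative and DR-submodular on $[0,1]^n$, and both are bounded independently of $n$. For a constant $\bar v>0$:

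- $F$ takes the value $\bar v$ at the indicator of a hidden independent set;
- $F_0\le(\chi+\theta)\bar v$ on the matroid polytope;
- at each fixed point, $F=F_0$ except with probability $e^{-\Omega(n)}$.

The restrictions of $F_0$ and $F$ to $\{0,1\}^n$ are submodular. After rescaling, they give a $\chi$-gap. Partition matroids are closed under direct sums, so Theorem 1 applies. ∎
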